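# Gradient Descent on Persistent-Homology-Based Losses Can Follow Any Flow for Exponential Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Losses built from persistence diagrams are usually minimized by gradient descent, and the persistence pairing may change at every step. Zhang, Yao, Wang and Chen raised the possibility that these changes delay convergence for exponential time. We prove that they can, even for a linear model. For any continuous vector field, we construct a topological loss of size $O(m)$ on which gradient descent follows that field for $2^m$ iterations. A single instance works for all non-increasing learning rates bounded by one and all initializations in a large cube, with or without momentum and small noise. A field with a limit cycle then keeps every iterate away from stationarity. In contrast, when each filter value has its own weight, gradient descent on total persistence and other smooth functions of the diagram converges in polynomial time.

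## 1 Introduction

Persistent homology records how the components and holes of a filtered space appear and disappear [8]. Adding a function of this record to a training loss lets a model learn topological constraints, for example in image segmentation [11] and classifier regularization [3].

The gradient of such a loss depends on a combinatorial configuration, which includes the pairing of critical vertices. A step computed in one configuration may land in another and increase the loss. Carrière et al. [1], building on [6], proved that stochastic gradient descent nevertheless converges asymptotically; see also the survey [2]. Zhang, Yao, Wang and Chen [18] pointed out that oscillation of the configuration might make convergence exponentially slow. They introduced a regularized loss and analyzed a stopping rule for it, but that rule does not by itself certify a small gradient (Remark 2).

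Other known rates leave the question open. Leygonie et al. [13] analyze a different algorithm, which samples every nearby stratum. Chzhen and Schechtman [4] analyze plain subgradient descent on semialgebraic functions. Their rate is $T^{-2/(3R+8)}$, where $R$ can be as large as the number of weights.

We show that the answer depends on how the weights determine the filter.

- **For linear models, the loss need not guide the iterates at all.** Gradient descent can approximately follow any prescribed vector field for exponentially many iterations (Theorem 2). In particular, it can need exponential time to approach stationarity, also for the regularized loss of [18] (Theorem 3).
- **With one weight per vertex, oscillation of the pairing is harmless.** On $n$ vertices, gradient descent comes close to an $\varepsilon$-stationary point in $O(n^3/\varepsilon^3)$ iterations, up to the usual regularity constants (Theorem 4).

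The closest negative results concern general Lipschitz functions. Daniilidis and Drusvyatskiy [5] and Ríos-Zertuche [15] construct pathological subgradient sequences for functions that are not semialgebraic. Kornowski [12] and Ding and Yuan [7] prove exponential oracle lower bounds for deterministic algorithms. The function in [12] is assembled around the algorithm's queries, with one piece per query. Our loss has linear size and is fixed before the initialization, learning rates and momentum are chosen.

Several ingredients are borrowed. Repeated folding is a standard way to build a sawtooth [16], and our chain of penalties resembles Nesterov's nonsmooth Chebyshev–Rosenbrock function [9]. The driving mechanism is that of a stick-slip actuator. Theorem 4 follows the strategy of comparing iterates with points on nearby strata (see [4]), and uses the clustering penalty of [10] to choose these points.

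## 2 Background: Persistent Homology

**Persistence diagrams.** Let $X$ be a finite simplicial complex with $n$ vertices. A filter $f$ assigns a value to each vertex, and a simplex receives the largest value of its vertices. The diagram $\mathrm{Dgm}(f)$ lists the birth and death values $(b,d)$ of homology classes of the sublevel sets. We omit classes that never die. In degree zero, when two components merge, the younger one dies. For a fixed integer $k\ge1$, the total persistence is
$$\mathrm{TotPers}_k(f)=\sum_{(b,d)\in \mathrm{Dgm}(f)}(d-b)^k .$$

**Chambers.** A permutation $\pi$ defines the closed chamber $C_\pi=\{f\in\mathbb R^n: f_{\pi(1)}\le\dots\le f_{\pi(n)}\}$. On one chamber, all births and deaths are values of $f$ at fixed vertices.

**Gradients and stationarity.** Our losses $G$ are continuous and piecewise smooth. A *gradient* at $W$ is any limit of $\nabla G(W')$ as $W'\to W$ through points near which $G$ is smooth. The Clarke subdifferential $\partial G(W)$ is the convex hull of these gradients.

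A point $W$ is *$(\delta,\varepsilon)$-stationary* if some convex combination of gradients at points within distance $\delta$ of $W$ has norm at most $\varepsilon$ [17]. Our lower bound rules out this weak property. Our upper bound gives the stronger property that $W$ is close to a single point $W^*$ with $\mathrm{dist}(0,\partial G(W^*))\le\varepsilon$.

## 3 Main Result: Running Time of Gradient Descent on Topology-Aware Losses

Let the weights $W$ determine a filter $f_W$, and let $\mathrm{Dgm}^*$ be a finite ground truth diagram.

**Definition 1 (Regularized topology-aware loss [18]).**
$$G(W)=L_{supv}(W)+\lambda_{topo}L_{topo}(W)+\lambda_{reg}\mathrm{TotPers}_k(f_W).$$
Here $L_{supv}$ is smooth. The term $L_{topo}$ is the least total squared distance of an injective matching of $\mathrm{Dgm}^*$ into $\mathrm{Dgm}(f_W)$ together with the diagonal.

**Definition 2 (Linear instance of size $m$).** The complex is a connected graph with $O(m)$ vertices and edges, and diagrams are taken in degree zero. There are $O(m)$ weights, $f_W$ is affine in $W$, and $L_{supv}$ is a convex quadratic. The ground truth has one point, and $\lambda_{topo}=\lambda_{reg}=1$.

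In our instances, the filter values and $L_{supv}$ are bounded by one, together with their first two derivatives, on a box containing all the iterates considered. Assumptions A1 and A2 of [18] therefore hold on this box, and hold globally after a smooth cutoff outside it.

### 3.1 The construction and its rationale

A variable $y$ slides down a gentle slope toward a steep wall. Gradient flow would stop at the wall. A discrete step overshoots, and the next step throws $y$ back to a height $Y$ much larger than the step size.

While $y$ slides down again, a sawtooth potential holds the quantity $x\approx\xi+y\,v(\xi)$ almost fixed. The variable $\xi$ must therefore advance by about $Yv(\xi)$. This is one Euler step for the equation $\dot\xi=v(\xi)$.

The teeth must be much wider than an ordinary step and much narrower than $Y$, so small learning rates require exponentially many teeth. A short chain of auxiliary weights produces them by repeated folding. The current height $y$ selects the tooth width, which is why one instance serves all learning rates.

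### 3.2 Optimization algorithm and running time

We study gradient descent with optional momentum $\beta$ and noise $\nu_t$:
$$p_t=\beta p_{t-1}+(1-\beta)(g_t+\nu_t),\qquad W_{t+1}=W_t-\eta_tp_t,\qquad p_{-1}=0. \tag{1}$$
Here $g_t$ is any gradient of $G$ at $W_t$. The algorithm of [18] has $\beta=0$, $\nu_t=0$ and constant $\eta_t$.

**Theorem 1 (Main Theorem, informal).** *On linear instances, (1) can follow any flow, and can avoid stationarity, for exponentially many iterations. If each filter value has its own weight and the loss is smooth on chambers, polynomially many iterations suffice.*

## 4 A Complete Version of the Main Theorem

Call a run of (1) *admissible* if it satisfies the following conditions.

- **R1.** $\|W_0\|_\infty\le m$ and $0\le\beta\le1-1/m$.
- **R2.** $1\ge\eta_0\ge\eta_1\ge\dots>0$. Both $\eta_t$ and the choice of $g_t$ may depend on the past.
- **R3.** $\|\nu_t\|\le m^{-40}$, and $\nu_t$ has mean zero given the past, $\eta_t$ and $g_t$.

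**Theorem 2 (Arbitrary flows).** *Let $Q=[-2,2]^d$, let $v:Q\to[-1,1]^d$ be continuous, and let $\xi^*\in Q$ and $\varepsilon>0$. For all large $m$ there are a linear instance of size $m$, with $L_{supv}=0$, and a number $\alpha=\Theta(m^{-45})$ with the following property.*

*For any admissible run, let $\xi_t=\xi^*+(2m)^{-5}(W_{t,1},\dots,W_{t,d})$. With probability at least $1-2^{-m}$,*
$$\Big\|\xi_{s'}-\xi_s-\sum_{s\le t<s'}\alpha\eta_t\,v(\xi_t)\Big\|_\infty\le\varepsilon$$
*for all $s\le s'\le 2^m$ such that $\sum_{s\le t<s'}\alpha\eta_t\le2$ and $\xi_0,\dots,\xi_{s'}\in Q$.*

**Theorem 3 (Exponential time).** *For all large $m$ there is a linear instance of size $m$ with the following property. In any admissible run, with probability at least $1-2^{-m}$, none of $W_0,\dots,W_{2^m}$ is $(1,m^{-41})$-stationary. Without noise this holds surely. If there is no noise and all $\eta_t\ge2^{-m}$, no iterate is ever $(1,m^{-41})$-stationary.*

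The positive result uses one assumption.

- **C.** $G:\mathbb R^n\to\mathbb R$ satisfies $\sup G-\inf G\le\Delta$. On each chamber $C_\pi$ it agrees with a $C^1$ function $G_\pi$ whose gradient is bounded by $L$ and is $\ell$-Lipschitz on $C_\pi$.

For example, let the filter value at vertex $i$ be the sigmoid of $W_i$. Then C holds for total persistence in any degree, with constants polynomial in the size of $X$. One may add a bounded supervised loss with bounded first and second derivatives, or use another smooth symmetric function of the persistence pairs. Exact optimal matchings can create kinks inside a chamber and are not covered.

**Theorem 4 (Polynomial time).** *Assume C. Let $0<\eta\le1/(\ell n^{3/2})$ and $T\ge K:=\lceil1/(\ell n^{3/2}\eta)\rceil$. Let $W_{t+1}=W_t-\eta(g_t+\nu_t)$ with $g_t\in\partial G(W_t)$. Suppose every sum of at most $K$ consecutive vectors $\eta\nu_t$, $t<T$, has norm at most $b$. Then there are $t<T$ and $W^*$ with*
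$$\max\big\{\ell\|W^*-W_t\|,\ \mathrm{dist}(0,\partial G(W^*))\big\}\le8\sqrt{\frac{\Delta}{\eta T}}+13\,\ell n^3(\eta L+3b).$$
*Without noise, for $\varepsilon\le\min(L,\sqrt{\ell\Delta})$ and $\eta=\varepsilon/(26\ell Ln^3)$, this is at most $\varepsilon$ after $O(n^3\ell L\Delta/\varepsilon^3)$ iterations.*

We now prove Theorems 2 and 3. The proofs of Lemma 1 and Theorem 4 are in the Appendix.

### 4.1 A piecewise linear potential

Implied constants depend only on $k,d,v,\varepsilon$, and $m$ is large. Put
$$M=2m,\qquad \Lambda=M^{12},\qquad\rho=M^{-3},\qquad \mathrm{clip}_w(a)=\max(-w,\min(a,w)).$$

**Lemma 1 (Steering function).** *There is a map $c:\mathbb R^d\times\mathbb R\to\mathbb R^d$ such that:*

1. *each $c_i$ is built from $O(1)$ affine functions with bounded coefficients by $O(1)$ sums, minima and maxima;*
2. *$|c_i(\xi,y)|\le|y|$, and $c_i$ is $1$-Lipschitz in $y$ and $O(M^{-2})$-Lipschitz in $\xi$;*
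3. *$\|c(\xi,y)-y\,v(\xi)\|_\infty\le\varepsilon y/3$ for $\xi\in Q$ and $0\le y\le2\rho$.*

Let $R_j=2^{2-j}$, $a_j=10(M+1-j)$ and $w_j(y)=(M^2R_j-y)_+$. For scalars $x,y$ and $z\in\mathbb R^M$, write $z_0=x$ and define
$$\Psi(x,y,z)=\sum_{j=1}^M\Big[a_j\,\big|z_j-|z_{j-1}|+R_j\big|+30M\big(|z_j|-w_j(y)\big)_+\Big].$$
We call the two terms in the bracket the $j$-th *link* and the $j$-th *brake*. The potential, in the variables $u=(\xi,y,z^1,\dots,z^d)$, is
$$\Phi(u)=M^4\max(y,-\Lambda y)+\sum_{i=1}^d\Psi(x_i,y,z^i),\qquad x=\xi+c(\xi,y).$$
We drop the index $i$ when discussing a single chain $z^i$.

The *ideal positions* of a chain are
$$\zeta_0=x,\qquad\zeta_j=\mathrm{clip}_{w_j(y)}(|\zeta_{j-1}|-R_j).$$
By induction, each $\zeta_j$ is $1$-Lipschitz in $(x,y)$ for the maximum norm, and $|\zeta_j|\le R_j$ if $|x|\le4$. Let $E$ be the largest value of $|z_j-\zeta_j|$ over all levels and chains. Let $u^*$ be the point with $\xi=\xi^*$, $y=0$ and $E=0$.

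Let $D$ be diagonal, with entries $1$ on $\xi$, $M^{-4}$ on $y$, and $M^2$ on the chains. After a change of variables, (1) will take the form
$$p_t=\beta p_{t-1}+(1-\beta)\big(\nabla\Phi(u_t)+e_t+\hat\nu_t\big),\qquad u_{t+1}=u_t-h_tDp_t. \tag{2}$$
The gradient $\nabla\Phi(u_t)$ is a limit along points that avoid all kinks. We evaluate the partial derivatives of $c$ and $\Psi$ along the same sequence, passing to a subsequence on which they are constant. Any strict inequality at $u_t$ eventually holds along this sequence.

The *duration* of a stretch of steps is $\tau(s,s')=\sum_{s\le t<s'}h_t$. In Lemmas 2–5 we consider a finite run of (2), with $p_{-1}=0$, under the following conditions.

- **S1.** $\|u_0-u^*\|_\infty\le\rho$, all $\xi_t\in Q$, and $0\le\beta\le1-1/M$.
- **S2.** $M^{-18}\ge h_0\ge h_1\ge\dots>0$. The steps with $h_t<2^{-M}$ have total duration at most $\rho$.
- **S3.** In absolute value, the entries of $e_t$ are at most $3/2$ on $\xi$ and $1/M$ elsewhere. Those of $\hat\nu_t$ are at most $M^3$ on $y$ and $M$ elsewhere.
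- **S4.** For all $s\le s'$, each entry of $\sum_{s\le t<s'}h_t\hat\nu_t$ other than the $y$-entry has absolute value at most $\tau(s,s')/M+M^4h_s$.

The $\xi$- and $z$-entries of $\nabla\Phi$, and hence of $p_t$, are $O(M)$. So one step moves $\xi$ by $O(Mh_t)$ and each $z_j$ by $O(M^3h_t)$.

Momentum changes these movements very little. The vector $\nabla\Phi+e_t+\hat\nu_t$ differs from $p_t$ by $\frac{\beta}{1-\beta}(p_t-p_{t-1})$. Since $h_t$ is monotone, summation by parts bounds the $h_t$-weighted sum of these differences by $O(M^2h_s)$ in each $\xi$- and $z$-entry. Also $\partial_{\xi_i}\Phi=\partial_x\Psi(x_i,y,z^i)+O(1/M)$. Hence, with $\tau=\tau(s,s')$ and sums over $s\le t<s'$, each chain satisfies
$$\Big|\xi_{s'}-\xi_s+\sum h_t\,\partial_x\Psi\Big|\le2\tau+O(M^4h_s), \tag{3}$$
$$\Big|M^{-2}\big(z_j(s')-z_j(s)\big)+\sum h_t\,\partial_{z_j}\Psi\Big|\le2\tau/M+O(M^4h_s). \tag{4}$$

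### 4.2 The dynamics

Cut the run greedily into *epochs*. An epoch is a maximal stretch on which $h_t>h/2$, where $h$ denotes its first step size.

**Lemma 2 (Cycles).** *Always $|y_t|\le2\rho$. Apart from an initial and a final part of duration $O(\rho)$, each epoch splits into consecutive stretches $[s,s')$, called cycles, such that:*

1. *$y_s,y_{s'}\in[-2h,0]$;*
2. *$Y:=y_{s+M^2}\in[\Lambda h/3,\,2\Lambda h]$;*
3. *in the falling part $s+M^2\le t<s'$, we have $y_{t+1}-y_t=-(1+O(1/M))h_t$.*

*In particular, a cycle has duration $(1+O(1/M))Y$.*

*Proof.* Call step $t$ a *kick* if its gradient uses the branch $-\Lambda y$. This happens if $y_t<0$, does not happen if $y_t>0$, and may happen if $y_t=0$. The chains contribute $O(M^2)$ to $\partial_y\Phi$. Therefore $y_{t+1}=y_t+h_t\omega_t$, where
$$\omega_t=-1+\beta^{t+1}+O(1/M)+(\Lambda+1)(1-\beta)\sum_{\text{kicks }s\le t}\beta^{t-s}.$$
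Thus $-2\le\omega_t\le2\Lambda$ always, and $\omega_t\ge\Lambda/(2M)$ at a kick. Since $\beta^{M^2}\le e^{-M}$, we have $\omega_t=-1+O(1/M)$ once $M^2$ steps have passed since the start and since the last kick.

It follows that $-\rho\le y_t\le\rho+2\Lambda M^2h_0\le2\rho$. It also follows that any stretch without kicks has duration $O(\rho)$.

Within an epoch, $y$ becomes nonnegative after a duration $O(\rho)$, and from then on $y\ge-2h$. A kick from such a position lifts $y$ above $\Lambda h/(5M)$ in one step, so the next $M^2$ steps are not kicks. Skip the first such kick, and start a cycle at each later one. During the first $M^2$ steps of a cycle,
$$\omega_t=(\Lambda+1)(1-\beta)\beta^{t-s}+O(1).$$
Summing with $h/2<h_t\le h$ gives item 2. Items 1 and 3 follow from the preceding observations. ∎

**Lemma 3 (Tracking).** *Consider a stretch starting at $s_0$, and let $S\ge M^6h_{s_0}$. Suppose that between any two of its steps $s\le s'$, each $x_i$ and $y$ change by at most $M^2\tau(s,s')/2+S$. Then, throughout the stretch,*
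$$E_t\le\big(E_{s_0}-M^2\tau(s_0,t)/2\big)_++O(MS).$$

*Proof.* We first show that
$$z_j>\mathrm{clip}_{w_j}(|z_{j-1}|-R_j)\quad\Longrightarrow\quad\partial_{z_j}\Psi\ge10. \tag{5}$$
If $z_j>w_j$, the brake contributes $30M$ and the links contribute at least $-20M$. Otherwise $z_j>-w_j$ and $z_j>|z_{j-1}|-R_j$. Then the brake contributes a nonnegative amount, and the links contribute at least $a_j-a_{j+1}=10$. Symmetrically, the reverse strict inequality implies $\partial_{z_j}\Psi\le-10$.

Let $B_j(t)=(E_{s_0}-M^2\tau(s_0,t)/2)_++CjS$ for a large constant $C$. We prove $|z_j-\zeta_j|\le B_j$ by induction on $j$. The case $j=0$ is trivial.

Fix $t$, and let $s\le t$ be the last step at which $z_j-\zeta_j\le B_{j-1}$. It exists because $s_0$ qualifies. At all later steps up to $t$, the induction hypothesis gives
$$z_j>\zeta_j+|z_{j-1}-\zeta_{j-1}|\ge \mathrm{clip}_{w_j}(|z_{j-1}|-R_j).$$
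By (4) and (5), $z_j(t)-z_j(s)\le-M^2\tau(s,t)+O(M^6h_s)$. Meanwhile $\zeta_j$ changes by at most $M^2\tau(s,t)/2+S$. Hence
$$z_j(t)-\zeta_j(t)\le B_{j-1}(s)-M^2\tau(s,t)/2+CS\le B_j(t).$$
The lower bound is symmetric. ∎

Since $\|x-\xi\|_\infty\le|y|\le2\rho$, Lemma 3 applies to the whole run with $S=4\rho$. As $E_0=O(\rho)$, we obtain
$$E_t=O(M\rho)\quad\text{and}\quad\|u_t\|_\infty\le3\qquad\text{for all }t. \tag{6}$$

**Lemma 4 (Sticking).** *Let $1\le J\le M$ and $R=R_J\ge M^8h/6$. Suppose that throughout a stretch in the falling part of a cycle,*
$$M^2R\le y_t\le(2M^2-4)R\qquad\text{and}\qquad E_t\le R/10.$$
*Then each $x_i$ changes by at most $3R$ over this stretch.*

*Proof.* Let $S_0(x)=x$ and $S_j=|S_{j-1}|-R_j$. For $j\ge1$ and $|x|\le4$, the number $|S_j(x)|$ is the distance from $x$ to the odd multiples of $R_j$.

The condition on $y$ gives $w_J=0$, and $w_j\ge2R_j$ for $j<J$. So $\zeta_J=0$, $\zeta_j=S_j(x)$ for $j<J$, and the brakes with $j<J$ vanish near the iterates.

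Call an interval between consecutive multiples of $R$ a *cell*. On a cell, each $S_j$ with $j\le J$ has constant sign and constant slope $\sigma_j=\pm1$, and
$$\sigma_j=\mathrm{sgn}(S_{j-1})\,\sigma_{j-1}.$$
Let $\sigma=\pm1$ be the slope of $|S_J|$. It alternates from one cell to the next.

Suppose $x$ lies in the middle half of a cell. Then $|S_j(x)|\ge R/4$ for all $j\le J$. So $z_j$ has the sign of $S_j$ for $j<J$, and $|z_{J-1}|-R_J-z_J$ has the sign of $S_J$. Move $(x,z_1,\dots,z_{J-1})$ in the direction $(1,\sigma_1,\dots,\sigma_{J-1})$. Locally, this changes no term of $\Psi$ except the $J$-th link. Hence
$$\partial_x\Psi+\sum_{j=1}^{J-1}\sigma_j\,\partial_{z_j}\Psi=\sigma a_J. \tag{7}$$

Consider a substretch of duration $\tau$ during which $x$ stays in this middle half, and write $[\,\cdot\,]$ for the change of a quantity over it. Lemmas 1 and 2 give $|[x]-[\xi]|\le2\tau$. Combining (3), (4) and (7), and using $a_J\ge10$,
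$$\sigma\Big([x]+M^{-2}\sum_{j=1}^{J-1}\sigma_j[z_j]\Big)\le-10\tau+6\tau+O(M^5h).$$
Each $\sigma_j[z_j]$ is within $R/5$ of $[x]$. It follows that $\sigma[x]\le O(R/M)$.

One step moves $x$ by $O(Mh)=o(R)$. Crossing the cell in direction $\sigma$ would therefore produce such a substretch with $\sigma[x]\ge R/3$, which is impossible. Every interval of length $3R$ contains a whole cell of each orientation, and the claim follows. ∎

**Lemma 5 (Following the field).** *If $\tau(s,s')\le2$, then*
$$\Big\|\xi_{s'}-\xi_s-\sum_{s\le t<s'}h_tv(\xi_t)\Big\|_\infty\le\varepsilon .$$

*Proof.* First let $[s,s')$ be a cycle in an epoch with $h\ge2^{-M}$, and put $s_1=s+M^2$. From $s$ to $s_1$, the variables $x$ and $y$ change by $O(Y)$ and the chains by $O(M^5h)$. So $E$ grows by $O(Y)$.

In the falling part, $x$ and $y$ move at speed $O(M)$. Lemma 3 with $S=M^6h$ gives
$$E_t\le\big(E_s+O(Y)-M^2\tau(s_1,t)/2\big)_++O(M^7h),\qquad s_1\le t\le s'. \tag{8}$$
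In particular, $E_{s'}\le\max(E_s-MY,\ \Lambda h)$. By (6), after discarding initial cycles of total duration $O(\rho)$, every remaining cycle of the epoch has $E_s\le\Lambda h=O(Y)$.

Fix a remaining cycle. Every $y\in[Y/M^2,Y]$ lies in $[M^2R_J,2M^2R_J)$ for a unique $J$. This index satisfies $1\le J\le M$, because $h\ge2^{-M}$ and $Y\le2\rho$. Moreover,
$$M^8h/6\le R_J\le Y/M^2 .$$
The values $R_J$ that occur thus sum to $O(Y/M^2)$. Set aside three kinds of steps in the falling part:

- those before the first term in (8) vanishes;
- those with $y<Y/M^2$;
- those with $(2M^2-4)R_J<y<2M^2R_J$ for one of these $J$.

Their total duration is $O(Y/M^2)$, so they move $x$ by $O(Y/M)$.

Since $y$ decreases, the other steps form at most one stretch for each $J$. On that stretch $E_t=O(M^7h)\le R_J/10$, so Lemma 4 bounds the change of $x$ by $O(R_J)$. Altogether,
$$x_{s'}-x_{s_1}=O(Y/M).$$

Now $x_{s'}=\xi_{s'}+O(h)$, $x_{s_1}=\xi_{s_1}+c(\xi_{s_1},Y)$ and $\xi_{s_1}=\xi_s+O(M^3h)$. Lemma 1 yields
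$$\|\xi_{s'}-\xi_s-Yv(\xi_{s_1})\|_\infty\le(\varepsilon/3+O(1/M))\,Y .$$
During the cycle $\xi$ varies by $O(M\rho)=o(1)$, and $v$ is uniformly continuous. The error in the statement of the lemma, taken over this cycle, is therefore at most $\varepsilon/3+o(1)$ times the duration of the cycle.

Finally, take any stretch of duration at most $2$. At most $M$ epochs have $h\ge2^{-M}$. By S2 and Lemma 2, the stretch consists of complete remaining cycles and other steps of total duration $O(M\rho)$. The other steps contribute an error $O(M^2\rho)=o(1)$. The total error is at most $2\varepsilon/3+o(1)\le\varepsilon$. ∎

### 4.3 From the potential to a topological loss

Write $\Phi=\sum_l\varphi_l$, where the $O(M)$ summands are the links, the brakes and $M^4\max(y,-\Lambda y)$. Put $\theta=M^{-35}$ and $\kappa=k4^{1-k}\theta$.

**Lemma 6 (Realization).** *There are a connected graph of size $O(M)$ and a filter affine in $u$ with the following properties on the box $\|u\|_\infty<5$. The diagram consists of the point $(-0.9,0.9)$ and, for each $l$, one point of persistence $1/4+\theta\varphi_l(u)$. Every gradient of $\mathrm{TotPers}_k$ has the form $\kappa(\nabla\Phi(u)+e)$ with $\|e\|_\infty\le1/M$.*

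*Proof.* A sum of two minima of affine functions is again such a minimum. Moreover,
$$\min(A-B,\ A'-B')=\min(A+B',\ A'+B)-(B+B').$$
So differences of two such minima are closed under linear combinations, minima and maxima. Consequently
$$\varphi_l=\min_{\psi\in\mathcal B_l}\psi-\min_{\psi\in\mathcal A_l}\psi$$
for nonempty families of $O(1)$ affine functions with coefficients $O(M^{16})$.

Create a vertex of value $-1/8+\theta\psi$ for each $\psi\in\mathcal A_l$, and a vertex of value $1/8+\theta\psi$ for each $\psi\in\mathcal B_l$. For each $l$, join these vertices in a clique. Join the $\mathcal B_l$-vertices to a root of value $-1$, shared by all $l$.

In the sublevel filtration, the first $\mathcal A_l$-vertex creates a component, and the other $\mathcal A_l$-vertices join it on entry. The first $\mathcal B_l$-vertex merges this component with that of the root. This gives exactly one point, of the stated persistence. One more copy of the construction, with constant values $-0.9$ and $0.9$, gives the remaining point.

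The gradient of total persistence is $\kappa\sum_l(1+4\theta\varphi_l)^{k-1}\nabla\varphi_l$. Hence $e=O(M\cdot\theta\cdot M^{32})=O(M^{-2})$. ∎

**Proof of Theorem 2.** Take the graph of Lemma 6 and $\mathrm{Dgm}^*=\{(-0.9,0.9)\}$, so that $L_{topo}=0$ on the box. Define the weights by
$$u=u^*+M^{-5}D^{1/2}W.$$
While $u$ stays in the box, (1) becomes (2), with $p_t$ rescaled and
$$h_t=\alpha\eta_t,\qquad\alpha=\kappa M^{-10},\qquad\hat\nu_t=M^5\kappa^{-1}D^{-1/2}\nu_t .$$
By (6) and induction, $u$ does stay in the box, since one step moves it by $o(1)$.

Conditions S1 and S3 follow from R1, R3, Lemma 6 and the hypothesis $\xi_t\in Q$. Condition S2 follows from R2, because $2^m$ steps smaller than $2^{-M}$ have total duration at most $2^{-m}\le\rho$.

For S4, fix $s$, an entry and a sign, and put $\lambda=2/(M^3h_s)$. By Hoeffding's lemma,
$$\exp\Big(\lambda\sum_{s\le t<s'}h_t(\pm\hat\nu_t-1/M)\Big)$$
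is a supermartingale in $s'$. It ever exceeds $\exp(\lambda M^4h_s)=e^{2M}$ with probability at most $e^{-2M}$. A union bound over the $O(M2^m)$ choices shows that S4 fails with probability at most $2^{-m}$. Lemma 5 completes the proof. ∎

**Proof of Theorem 3.** Identify $\mathbb R^2$ with $\mathbb C$. Take $d=2$, $\xi^*=1$ and
$$v(\xi)=\tfrac12\big(\mathrm i\xi+\xi/|\xi|-\xi\big)\qquad\text{for }\tfrac12\le|\xi|\le\tfrac32 ,$$
extended to a Lipschitz map $Q\to[-1,1]^2$. Let $\gamma=2/(2+\mathrm i)$. Add two weights $W^r$ to the preceding instance, and put
$$r=\gamma+M^{-5}W^r,\qquad L_{supv}=\tfrac\kappa2|\xi-r|^2 .$$

While $|\xi-r|\le1$, the new term adds at most $1$ to the $\xi$-entries of $e_t$, so Lemma 5 still applies. Include the $r$-entries in the union bound for S4. The argument for (3) then shows that, on stretches of duration at most $2$,
$$r_{s'}-r_s=\sum_{s\le t<s'}h_t(\xi_t-r_t)+O(1/M).$$
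On such stretches the iterates therefore satisfy the integral form of
$$\dot\xi=v(\xi),\qquad\dot r=\xi-r \tag{9}$$
with error at most $\varepsilon$ in each coordinate.

Let $N=\big||\xi|-1\big|+\frac12|r-\gamma\xi|$. Along exact solutions of (9) in the annulus,
$$\frac{d}{dt}|\xi|=\frac{1-|\xi|}2,\qquad\frac d{dt}(r-\gamma\xi)=-(r-\gamma\xi)-\frac\gamma2(1-|\xi|)\frac{\xi}{|\xi|}.$$
Since $|\gamma|<1$, this gives $\dot N\le-N/4$.

By Grönwall's inequality, over a duration of at most $2$ the iterates stay within $C\varepsilon+o(1)$ of the exact solution with the same starting point. Here $C$ depends only on $v$. Fix $\varepsilon$ small enough. If $N\le1/40$ at some step, then $N\le1/20$ until the elapsed duration first reaches $1$, and at that step $N\le1/40$ again.

Initially $N=o(1)$. Since $|1-\gamma|=1/\sqrt5$, the bound $N\le1/20$ implies
$$|\xi|\le1.05,\qquad 0.3\le|\xi-r|\le0.6 .$$
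Single steps are $o(1)$, so the conditions $\xi\in Q$ and $|\xi-r|\le1$ hold at the next step as well. By induction, the displayed bounds hold for all $t\le2^m$.

The weights $W^r$ do not enter the filter. So at any point within distance $1$ of $W_t$, the $W^r$-block of every gradient equals
$$\kappa M^{-5}\big(r_t-\xi_t+O(M^{-5})\big).$$
Every convex combination of these gradients has norm at least $\kappa M^{-5}/4>m^{-41}$.

Without noise, S4 is trivial. If also $\eta_t\ge2^{-m}$, then $h_t\ge2^{-M}$ for all $t$, and the argument applies to runs of any length. ∎

**Remark 1 (Other losses).** Since $L_{topo}$ vanishes, Theorems 2 and 3 hold with total persistence as the only topological term. This is a loss to which Theorem 4 applies when each vertex has its own weight.

They also hold when the only topological term is the squared $2$-Wasserstein distance to $\mathrm{Dgm}^*$. The optimal matching pairs $(-0.9,0.9)$ with itself and sends the other points to the diagonal. That distance therefore equals $\frac12\sum_l(1/4+\theta\varphi_l)^2$, and the proofs apply with $k=2$ and $\kappa$ halved.

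**Remark 2 (The stopping rule of [18]).** Let $G_t$ be the loss with its configuration frozen at $W_t$. The algorithm of [18] stops when $|G_t(W_{t+1})-G_t(W_t)|\le\epsilon$. Theorem 2 there asserts termination in $O(1/\epsilon)$ steps for learning rates up to order $\sqrt\epsilon$. On our instance its constants are polynomial in $m$, so for small $\epsilon$ it permits $\eta=\sqrt\epsilon/\mathrm{poly}(m)$.

The finitely many frozen update maps are local diffeomorphisms on the box. Hence almost every initialization avoids ties between distinct affine functions forever, and the algorithm agrees with (1). For $2^{-m}\le\eta\le1$, Theorem 3 and the $1$-smoothness of $G_t$ give
$$G_t(W_t)-G_t(W_{t+1})\ge\eta\,m^{-82}/2\qquad\text{for every }t.$$
For a small enough inverse polynomial $\epsilon$, the algorithm thus never stops.

The stated range of learning rates therefore needs correction. The last step of the proof in [18] requires $\eta=O(\epsilon)$. In that range, stopping bounds the squared gradient norm only by $O(\epsilon/\eta)$, which does not tend to zero.

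## 5 Conclusion

Oscillation of the persistence pairing can drive gradient descent along an arbitrary flow for exponential time, even with a linear model and a total persistence regularizer. The obstacle lies in the algorithm, since specially designed randomized methods find $(\delta,\varepsilon)$-stationary points of bounded Lipschitz losses with polynomially many queries [17]. With one weight per vertex and a loss that is smooth on chambers, plain gradient descent is already efficient.

The negative results are worst-case statements. They use constants with $O(m)$ bits, their polynomial exponents are not optimized, and the permitted noise is small compared with the Lipschitz constant of the loss. We have not treated coordinatewise adaptive methods such as Adam, or exact matching losses with one weight per vertex.

## Appendix

### A Proof of Lemma 1

By the lattice form of the Stone–Weierstrass theorem, finite min–max combinations of affine functions are dense in $C(Q)$. Choose such a function $\tilde v_i$ within $\varepsilon/6$ of $v_i$ on $Q$, and clip it to $[-1,1]$. It does not depend on $M$.

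Fix an integer $H\ge18/\varepsilon$, put $t_l=-1+(2l-1)/H$, and define
$$c_i(\xi,y)=\frac1H\sum_{l=1}^H\mathrm{clip}_y\big(M^{-2}(\tilde v_i(\xi)-t_l)\big).$$
Items 1 and 2 are immediate.

For $0\le y\le2\rho$, the $l$-th summand equals $y\,\mathrm{sgn}(\tilde v_i-t_l)$ unless $|\tilde v_i-t_l|<2/M$. For large $M$ there is at most one exceptional $l$. The average of the signs is within $1/H$ of $\tilde v_i$. Hence $|c_i-y\tilde v_i|\le3y/H\le\varepsilon y/6$, which proves item 3. ∎

### B Proof of Theorem 4

The idea is to evaluate the loss after merging nearly tied coordinates. Put $q=n^{3/2}$ and
$$P_\delta(x)=\arg\min_y\ \tfrac12\|y-x\|^2+\delta\sum_{i<j}|y_i-y_j| .$$
As the proximal map of a convex function, $P_\delta$ satisfies
$$\|P_\delta x-P_\delta x'\|^2\le\langle x-x',\,P_\delta x-P_\delta x'\rangle. \tag{10}$$

**Lemma 7 (Common chamber).** *If $\|x-W\|\le\delta$, then $P_\delta x$ lies in every chamber containing $W$, and $\|P_\delta x-W\|\le q\delta$.*

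*Proof.* Let $y=P_\delta x$. Optimality gives $x_i-y_i=\delta\sum_{l\ne i}s_{il}$, where $s_{il}=-s_{li}\in[-1,1]$ and $s_{il}=1$ whenever $y_i>y_l$. Therefore
$$\|y-W\|\le\sqrt n(n-1)\delta+\delta\le q\delta.$$

If $y_i>y_j$, then $s_{ij}=1$ and $s_{il}\ge s_{jl}$ for all $l\ne i,j$. So $x_i-x_j>2\delta$, and hence $W_i>W_j$. Thus $W_i\le W_j$ implies $y_i\le y_j$. ∎

**Averaging the noise.** Put $\tau=K\eta\in[1/(\ell q),2/(\ell q)]$ and $\delta=\eta L+3b$. Divide the first $K\lfloor T/K\rfloor\ge T/2$ steps into blocks of length $K$.

On a block starting at $s$, let $\bar\nu$ be the mean of the $\nu_t$, so that $\|\bar\nu\|\le b/\tau$. Define
$$\widetilde W_t=W_t+\eta\sum_{s\le t'<t}(\nu_{t'}-\bar\nu).$$
This agrees with $W_t$ at both ends of the block, and $\widetilde W_{t+1}=\widetilde W_t-\eta(g_t+\bar\nu)$. Both $\widetilde W_t$ and $\widetilde W_{t+1}$ lie within $\delta$ of $W_t$.

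**Descent.** Let $Z_t=P_\delta\widetilde W_t$ and $d_t=Z_{t+1}-Z_t$. For any chamber $C_\pi$ containing $W_t$, Lemma 7 places the segment from $Z_t$ to $Z_{t+1}$ in $C_\pi$ and within $q\delta$ of $W_t$. So
$$G(Z_{t+1})-G(Z_t)\le\langle\nabla G_\pi(W_t),d_t\rangle+\ell q\delta\|d_t\|.$$
The vector $g_t$ is a convex combination of these gradients, so the same inequality holds with $g_t$. By (10), $\langle g_t+\bar\nu,d_t\rangle\le-\|d_t\|^2/\eta$. Since $\|\bar\nu\|\le\ell q\delta$,
$$G(Z_{t+1})-G(Z_t)\le-\frac{\|d_t\|^2}\eta+2\ell q\delta\|d_t\|\le-\frac{\|d_t\|^2}{2\eta}+2\eta(\ell q\delta)^2 .$$
Sum over all blocks and apply the Cauchy–Schwarz inequality. On some block, the mean of $\|d_t\|/\eta$ is at most
$$A=2\sqrt{\Delta/(\eta T)}+2\ell q\delta .$$

**A nearly stationary point.** Let this block start at $s$. All of $W_s,\dots,W_{s+K}$ lie within $R=\tau A+2q\delta$ of $W_s$. The mean of the $g_t$ over the block therefore has norm at most $(R+b)/\tau\le\ell q(R+b)$.

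Put $W^*=P_RW_s$. By Lemma 7, for each $t$ in the block, $W^*$ lies within $qR$ of $W_t$ and belongs to every chamber containing $W_t$. Hence each $g_t$ is within $\ell qR$ of the convex set $\partial G(W^*)$, and so is their mean. Consequently
$$\mathrm{dist}(0,\partial G(W^*))\le2\ell qR+\ell qb\le4A+4\ell q^2\delta+\ell qb\le8\sqrt{\frac\Delta{\eta T}}+13\ell q^2\delta .$$
The same bound holds for $\ell\|W^*-W_s\|\le\ell qR$. The last assertion of the theorem follows by taking $b=0$ and $T=\lceil256\Delta/(\eta\varepsilon^2)\rceil$. ∎

**Remark 3 (Momentum and stochastic gradients).** Noiseless momentum fits Theorem 4 with $\nu_t=p_t-g_t$. These terms telescope, so $b=2\eta L/(1-\beta)$ suffices, and the iteration bound grows by a factor $O(1/(1-\beta))$.

For martingale differences with $\|\nu_t\|\le L$, a sum of at most $K$ terms has norm at least $a$ with probability at most $2\exp(-a^2/(2KL^2))$ [14]. So $b=\eta L\sqrt{2K\log(2T^2/p)}$ is valid with probability at least $1-p$. Choosing $\eta$ accordingly gives accuracy $\varepsilon$ after $\widetilde O(n^{9/2}\ell L^2\Delta/\varepsilon^4)$ stochastic gradient steps.
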